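\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\OU}{\mathsf{O}}
\newcommand{\co}{\mathsf{c}}
\newcommand{\si}{\mathsf{s}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Hardness of Fixed Parities for Every Architecture\\ with a Narrow Output Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient methods fail to learn the full parity on $d$ bits, although it is a single known function to which statistical query bounds do not apply. Shoshani and Shamir proved this for perturbed gradient descent (PGD) with one hidden ReLU layer and the linear loss. They conjectured that hardness holds for a very broad class of architectures, and asked for that class. We identify such a class by one number: the number $n$ of trainable weights in the output layer. Consider PGD with weight decay, small steps and a small initial output layer, with any convex loss and any inverse-polynomial temperature. The first layer is dense and Gaussian, and the remaining hidden layers are arbitrary. If $n=1$, as for any network followed by a trainable gain, then $d^{\Omega(d)}$ iterations are needed, more than the size of the truth table. Polynomial-time learning remains impossible for $n\le cd$, while some network in the same class with $n=d-1$ learns in polynomial time. The proof has two parts. First, on any data, PGD beats the trivial predictor no sooner than random guessing of the weights does, up to a polynomial and a factor exponential in $n$. Second, any bounded function of any number of Gaussian projections has a noticeable correlation with the parity with probability only $d^{-\Omega(d)}$.
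\end{abstract}

\section{Introduction}

The parity $p_S(x)=\prod_{j\in S}x_j$ on $\{\pm1\}^d$ is the standard example of a target that small networks can represent but gradient methods cannot find. Statistical query bounds \cite{kearns} account for this when $S$ is unknown. Symmetry arguments \cite{aba} account for it when $S$ has many images under permutations of the coordinates. Neither applies to the full parity $S=\{1,\dots,d\}$.

Hardness for this fixed target was proved by Shoshani and Shamir \cite{ss} and by Abbe et al.\ \cite{achk}, for perturbed gradient descent (PGD) on one-hidden-layer ReLU networks with Gaussian initialization. Apart from a result on a single neuron in \cite{ss}, both works use the linear loss. Its gradient is exponentially small at typical weights, so training can be coupled to a Gaussian random walk. For other losses the coupling fails. With the squared loss, the gradient contains the term $\nabla\E_x[N_\theta(x)^2]$. This term is neither small nor rotation invariant, so it could move the weights to the rare places where the parity is visible. Shoshani and Shamir ask for other losses and architectures, conjecture hardness for a very broad class, and leave its identification open. Some restriction is needed, since specially designed networks can emulate general learning algorithms \cite{as,akmss}.

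We show that it suffices to restrict the two ends of the network. The first layer is dense, the last layer has $n$ trainable weights, and nothing but polynomial size and Lipschitz bounds is assumed in between. Our results are the following.
\begin{itemize}
\item \textbf{Hardness for all depths, activations and convex losses} (Thm.~\ref{thm:hard}). If $n=1$, PGD needs $d^{\Omega(d)}$ iterations to obtain a noticeable correlation with the full parity. This covers networks of any polynomial width and depth whose output is multiplied by a trainable scalar. If $n\le cd$, PGD fails in polynomial time, where $c$ depends on the polynomial. Gradients may be exact or computed on mini-batches, from fresh examples or from a large training set that is reused.
\item \textbf{The threshold is $n=\Theta(d)$} (Thm.~\ref{thm:learn}). Some network in the same class, with $n=d-1$, learns the full parity in polynomial time.
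\item \textbf{PGD is equivalent to guessing} (Thm.~\ref{thm:guess}). Let $n=O(1)$. For any architecture and any data distribution, PGD gains an inverse-polynomial advantage in polynomial time if and only if Gaussian random weights do so with inverse-polynomial probability.
\item \textbf{A large deviation bound for Fourier coefficients} (Thm.~\ref{thm:fourier}). For any bounded $\Phi$ and a Gaussian matrix $W$ with any number of rows, $x\mapsto\Phi(Wx)$ has a noticeable correlation with the full parity with probability $d^{-\Omega(d)}$. The order of the exponent is optimal. The corresponding bound in \cite{ss} is $e^{-\Omega(d)}$, for a single halfspace.
\end{itemize}

Our algorithm differs from that of \cite{ss} in three ways, so our theorem does not contain theirs. It has weight decay matched to the Gaussian initialization, as is usual for Langevin dynamics. Only its output layer starts at the scale of the noise. Finally, its steps are small enough that the noise dominates the gradient within a single step.

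The closest earlier technique is that of Harel et al.\ \cite{harel}, who prove generalization bounds using the second law of thermodynamics. They bound the divergence of continuous-time Langevin dynamics from its initialization by the inverse temperature $\beta$ times the initial loss. For parities, this gives nothing once $\beta\gg d\log d$. We use the same principle, but truncate the loss just below its trivial value, which replaces $\beta$ by roughly $n$. Related entropy barriers are known for tensor PCA \cite{bgj} and for posterior sampling \cite{bmnw}. In a different direction, Barzilai and Shamir \cite{bs} prove lower bounds for SGD without added noise on multi-index targets, with applications to Gaussian inputs and the linear loss.

Sec.~\ref{sec:prelim} gives the setting. Sec.~\ref{sec:narrow} presents the hardness result and its two ingredients, and Sec.~\ref{sec:wide} presents the positive result. Sec.~\ref{sec:concl} lists open questions. The remaining proofs are in the appendices.

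\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
$\E_x$ is the uniform average over $\{\pm1\}^d$, and $\hat g(S)=\E_x[g(x)p_S(x)]$. The Euclidean norm is $|\cdot|$, and $\gamma$ is the standard Gaussian measure on the parameter space $\R^P$. The letters $c,C$ denote positive universal constants that may change from line to line.

\paragraph{Networks and Losses.}
A network has the form
\[
N_\theta(x)=\sum_{i=1}^n u_i\,\phi_i(x;\psi),\qquad \theta=(u,\psi)\in\R^n\times\R^{P-n}.
\]
We call $u$ the output layer and $\phi_i$ the features. Fixed scale factors, such as $1/\sqrt{\text{fan-in}}$, are part of the features. Given a convex $\ell:\R\to\R$ and a distribution $\Dc$ on $\{\pm1\}^d\times\{\pm1\}$, the objective is $F(\theta)=\E_{(x,y)\sim\Dc}\,\ell(yN_\theta(x))$. This includes the squared, logistic, hinge and linear losses. The function $F$ is convex in $u$, and equals the trivial value $\ell(0)$ when $u=0$.

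A feature is \emph{$k$-dense for $S$} if there is $J\subseteq S$ with $|J|=k$ such that
\[
\phi(x;\psi)=\Phi\big(Wx_J,\;x_{[d]\setminus J},\;\psi'\big)
\]
for a measurable $\Phi$. Here $W\in\R^{r\times k}$, with $r\ge0$, consists of distinct coordinates of $\psi$, and $\psi'$ lists the other coordinates. If the first layer is fully connected, then all features are $|S|$-dense, with the same $J$ and $W$.

\paragraph{Perturbed Gradient Descent.}
Given a step size $\eta>0$ and a noise level $\sigma>0$, put $h=\sigma^2/2$ and $\beta=\eta/h$. We call $\beta$ the inverse temperature. PGD draws $u_0\sim\Nc(0,\sigma^2I)$ and $\psi_0\sim\Nc(0,I)$ independently, and performs $T\ge1$ updates
\[
\theta_{t+1}=(1-h)\theta_t-\eta\, g(\theta_t,z_t)+\xi_t,\qquad \xi_t\sim\Nc(0,\sigma^2I).
\]
The variables $z_t$ (for example, mini-batches) are i.i.d., and all the $z_t$ and $\xi_t$ are independent. We require $\E_z g(\theta,z)=\nabla F(\theta)$ for almost every $\theta$.

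\paragraph{Size and Step Size.}
Let $K=[-d,d]^P$ with $d\geq4$. Throughout, $M\le e^d$ is a common upper bound on the following quantities: $d$, $P$ and $\beta$; the magnitude of a subgradient of $\ell$ at $0$; and, on $K$, the values $|\phi_i|$ and $|g|$ and the Lipschitz constant of $F$. One should think of $M=\poly(d)$. No smoothness is assumed, so ReLU networks are allowed. We say that \emph{the steps are small} if
\begin{equation}\label{eq:step}
\sigma\le M^{-C_0n}\qquad\text{or}\qquad T\sigma^3\le M^{-C_0},
\end{equation}
where $C_0$ is a large universal constant. The first option does not involve $T$. The second does not involve $n$. For any polynomial values of $\beta\geq1$ and of the total training time $\eta T$, it holds with an inverse-polynomial $\sigma$. Under either option, the weights may move far from their initialization.

\section{Networks with a Narrow Output Layer}\label{sec:narrow}

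A narrow output layer does not limit expressiveness. Already for $n=1$, the feature can be a one-hidden-layer ReLU network of width $|S|+1$, which can represent $p_S$ \cite[Thm.~1]{ss}. The case $n=1$ also arises when a last layer of any width is weight normalized \cite{sk}.

\subsection{Main Result}

\begin{theorem}\label{thm:hard}
Let $k\ge C$ and $\varepsilon=\exp(-k^{1/10})$. Suppose that all features are $k$-dense for $S$, that $M\le\varepsilon^{-1/8}$, that the steps are small, and that
\[
n\ln(1/\sigma)\le ck\ln k,\qquad T\le k^{ck}.
\]
Let $\Dc$ be either the law of $(x,p_S(x))$ for uniform $x$, or the empirical distribution of at least $M^{14}$ independent draws from this law. Then with probability at least $1-k^{-ck}$, for all $t\le T$,
\[
|\widehat{N_{\theta_t}}(S)|\le\sqrt\varepsilon\qquad\text{and}\qquad \E_x\,\ell\big(p_S(x)N_{\theta_t}(x)\big)\ge\ell(0)-\sqrt\varepsilon .
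\]
If the features share the same $J$ and $W$, then on the same event the classifier $\mathrm{sign}(N_{\theta_t})$ has correlation at most $\varepsilon$ with $p_S$.
\end{theorem}

Consider the full parity, with $k=d$ and $M=\poly(d)$. If $n=O(1)$, a fixed inverse-polynomial step size is small, and PGD fails for $d^{cd}$ iterations. If $n$ grows and $\sigma\ge d^{-a}$, the second option in (\ref{eq:step}) gives failure for all $n\le cd/a$. In both cases, the widths of the earlier layers enter only through $M$.

The theorem follows from two statements, one about the algorithm and one about random networks. The first holds for all features and all $\Dc$. Define
\[
A_0=\big\{\theta:\ \norm{\theta}_\infty\ge d\ \text{ or }\ F(\theta)\le\ell(0)-1/M\big\}.
\]

\begin{theorem}\label{thm:guess}
\begin{enumerate}
\item[(a)] If the steps are small, then for every measurable $A\supseteq A_0$,
\[
\Pr(\exists t\le T:\theta_t\in A)\le CT\sqrt{\sigma^{-n}\big(\gamma(A)+e^{-d^2/4}\big)}.
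\]
\item[(b)] Let $\rho=\gamma\{\theta\in K:F(\theta)\le\ell(0)-1/M\}$, and suppose $\sigma\le\rho M^{-C_0n}$. With probability at least $0.99-C\sigma^{-4-n/2}e^{-d^2/8}$, some $t\le\sigma^{-4}$ satisfies $F(\theta_t)\le\ell(0)-1/M$.
\end{enumerate}
\end{theorem}

Thus, for $n=O(1)$ and $M=\poly(d)$, PGD with small steps and polynomial $T$ and $1/\sigma$ can gain advantage $1/M$ with constant probability exactly when $\rho\ge1/\poly(d)$. The second statement bounds this probability for parities.

\begin{theorem}\label{thm:fourier}
There is a universal $c_1>0$ such that the following holds for $k\ge C$. If $\phi$ is $k$-dense for $S$ and $|\phi|\le1$, then
\[
\Pr_{\psi\sim\Nc(0,I)}\Big(\big|\E_x[p_S(x)\phi(x;\psi)]\big|>\exp(-k^{1/10})\Big)\le k^{-c_1k}.
\]
\end{theorem}

The order $k\ln k$ of the exponent is optimal. Indeed, $\phi=\cos(w^\top x-\pi d/2)$ has $\hat\phi([d])=\prod_j\sin w_j$. This is at least $3/4$ when all $w_j$ are within $1/d$ of $\pi/2$, an event of probability $d^{-O(d)}$. On this event, $u\phi$ has squared loss at most $1/2$ for $u\in[1/2,1]$. By Thm.~\ref{thm:guess}(b), PGD with a suitable step size therefore beats the trivial loss on this network within $d^{O(d)}$ iterations.

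\subsection{Proof Sketches of Thm.~\ref{thm:guess} and Thm.~\ref{thm:fourier}}

For Thm.~\ref{thm:guess}, replace $\beta F$ by $V=\beta[F-\ell(0)+1/M]_+$. This does not affect the run before it reaches $A_0$. The corresponding diffusion preserves the measure $e^{-V}\gamma\le\gamma$. Since $V\le1$ at $u=0$, the initial law is at most about $\sigma^{-n}$ times this measure, whatever the temperature. The same then holds at all later times. The main work is to pass to discrete steps without smoothness. We compare PGD with the diffusion in operator norm on a weighted $L^2$ space, and use a spectral gap of $M^{-O(n)}$ to keep the errors from accumulating.

For Thm.~\ref{thm:fourier}, a second moment cannot suffice, since it can be as large as $2^{-k}$. We use a moment of order $L\approx k^{9/10}$, which is an average over $L$ independent inputs, and split $\Phi$ into a smooth part and a rough part. For the smooth part, each input is assigned its own block of coordinates, and averaging against the parity on that block takes a high-order difference. The rough part nearly vanishes after a little Gaussian smoothing. Such smoothing is available unless many of the $L$ inputs take part in one approximate linear relation, and this has probability $k^{-\Omega(k)}$. In both parts, a Gaussian H\"older inequality multiplies the gains from the different inputs.

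\subsection{Proof of Thm.~\ref{thm:hard}}

Let $A$ be the set of $\theta$ for which at least one of the following holds:
\begin{enumerate}
\item $\norm\theta_\infty\ge d$;
\item $|\hat\phi_i(S)|>M\varepsilon$ for some $i$;
\item $|\E_\Dc[y\phi_i]-\hat\phi_i(S)|>M^{-5}$ for some $i$;
\item the features share $J$ and $W$, and $|\E_x[p_S\,\mathrm{sign}(N_\theta)]|>\varepsilon$.
\end{enumerate}
Let $\theta\notin A$. Then $\norm u_1\le M^2$, so $|\widehat{N_\theta}(S)|\le M^3\varepsilon$. By convexity of $\ell$, the population loss is at least $\ell(0)-M^4\varepsilon\ge\ell(0)-\sqrt\varepsilon$. So all the conclusions hold at $\theta$. In the same way,
\[
F(\theta)\ge\ell(0)-M^3(M\varepsilon+M^{-5})>\ell(0)-1/M,
\]
which shows that $A\supseteq A_0$.

Clipping $\phi_i/M$ to $[-1,1]$ keeps it $k$-dense and does not change it on $K$. So Thm.~\ref{thm:fourier} bounds the Gaussian measure of event 2 within $K$. It also bounds event 4, with $u$ counted among the weights $\psi'$. Hoeffding's inequality bounds the probability of event 3 at each fixed $\theta\in K$. Averaging over the training set, if there is one,
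\[
\E\,\gamma(A)+e^{-d^2/4}\le 2Pe^{-d^2/2}+(n+1)k^{-c_1k}+2ne^{-M^2/2}+e^{-d^2/4}\le k^{-c_1k/2}.
\]
By Thm.~\ref{thm:guess}(a) and Jensen's inequality, PGD visits $A$ with probability at most $Ck^{ck}k^{ck/2}k^{-c_1k/4}$. For $c=c_1/16$ and large $k$, this is at most $k^{-ck}$. \qed

\section{Output Layers of Linear Width}\label{sec:wide}

We now show that the bound on $n$ has the right order. Let $k=d-2$, $\beta=d^8$ and $\psi=w\in\R^k$. Put $\alpha=\beta\sum_{j\le k}w_jx_j-\pi k/2$, and consider
\begin{equation}\label{eq:net}
N_\theta(x)=v\,x_d\big(x_{d-1}\cos\alpha+\sin\alpha\big)+\sum_{j=1}^k u_j\,x_j\cos^4(\beta w_j).
\end{equation}
The output layer $(v,u_1,\dots,u_k)$ has $n=d-1$ weights. The first feature is $k$-dense for $[d]$ with $W=w^\top$. Each of the others depends on a single input bit, so it is $k$-dense with $r=0$. We can take $M=\poly(d)$.

\begin{theorem}\label{thm:learn}
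There are $\sigma=d^{-O(1)}$ and $T=d^{O(1)}$, satisfying (\ref{eq:step}), such that the following holds for large $d$. If (\ref{eq:net}) is trained on the full parity by PGD with the population squared loss, exact gradients and inverse temperature $\beta$, then
\[
\frac1T\sum_{t=1}^T\E F(\theta_t)\le\frac Cd .
\]
\end{theorem}

Every assumption of Thm.~\ref{thm:hard} holds here except the bound on $n$. The last $k$ features are orthogonal to the target, and they help only through the noise. The weight $u_j$ can fluctuate freely only where $\cos(\beta w_j)\approx0$, so this region has the most entropy and attracts $w_j$. Once this has happened for all $j$, the first feature is close to $\pm p_{[d]}$. Each output weight thus supplies $\Theta(\log d)$ bits of the $\Theta(d\log d)$ that Thm.~\ref{thm:fourier} requires.

\section{Conclusion and Open Questions}\label{sec:concl}

Until it beats the trivial predictor, PGD visits only sets of weights that random guessing would also find, up to a polynomial and a factor $\sigma^{-n}$. Behind a dense layer, a guess correlates with the full parity with probability $d^{-\Omega(d)}$. Hardness therefore holds for all such architectures up to output width $\Theta(d)$, and not beyond.

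Several cases remain open. The network in Thm.~\ref{thm:learn} is specially designed, and our results do not decide what happens for a standard network whose last layer has more than $d$ weights and no gain. They also do not cover SGD without added noise, PGD without weight decay, or steps larger than (\ref{eq:step}) allows. Finally, we have not optimized the threshold $\exp(-k^{1/10})$ in Thm.~\ref{thm:fourier}. The cosine example suggests that correlation $e^{-s}$ has probability at most $(Cs/k)^{k/2}$ for $1\le s\le k$.

\appendix
\section{Proofs from Sec.~\ref{sec:narrow}}

\subsection{Proof of Thm.~\ref{thm:guess}}

\paragraph{A globally Lipschitz potential.}
On $K$, the function $V_+=\beta[F-\ell(0)+1/M]_+$ is $M^2$-Lipschitz and convex in $u$. Let $\bar\psi$ be the point of $[-d,d]^{P-n}$ nearest to $\psi$, and set
\[
V(u,\psi)=\min_{u'\in[-d,d]^n}\big\{V_+(u',\bar\psi)+M^2|u-u'|\big\}.
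\]
Then $V=V_+$ on $K$, and $V$ is $2M^2$-Lipschitz and convex in $u$. Also,
\begin{equation}\label{eq:V}
0\le V(u,\psi)\le1+M^2|u| .
\end{equation}
Let $\varrho(s)=s^2/2$ for $|s|\le d$, and $\varrho(s)=d|s|-d^2/2$ otherwise. Let $\nu\propto\exp(-\sum_j\varrho(\theta_j))$ be a product probability density. We have $\varrho(s)\le s^2/2$, and $\int e^{-\varrho}$ lies between $\sqrt{2\pi}$ and $\sqrt{2\pi}+e^{-d^2/2}$. Since $P\le e^d$, it follows that
\begin{equation}\label{eq:nu}
\gamma\le e\nu\ \text{ everywhere},\qquad \nu\le\gamma\ \text{ on }K,\qquad \nu(K^c)\le e^{-d^2/4}.
\end{equation}
The potential $U=\sum_j\varrho(\theta_j)+V$ is $B$-Lipschitz, with $B=3M^2$. Its Gibbs density is $\pi=e^{-V}\nu/Z$, where $Z\le1$.

Put $b(\theta,z)=-\theta-\beta g(\theta,z)$ on the open set $A_0^c$. Elsewhere, put $b=-\nabla U$, or $b=0$ where $U$ is not differentiable. Then $|b|\le B$, and $\E_zb=-\nabla U$ almost everywhere. The chain
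\[
\tilde\theta_0=\theta_0,\qquad\tilde\theta_{t+1}=\tilde\theta_t+hb(\tilde\theta_t,z_t)+\xi_t
\]
agrees with PGD up to and including its first visit to $A_0$. Let $E$ be its transition operator on densities, and use the norm $\norm\mu^2=\int\mu^2/\pi$. By (\ref{eq:V}) and (\ref{eq:nu}), the initial density $\mu_0\le\sigma^{-n}\gamma$ satisfies
\[
\norm{\mu_0}^2\le Ze\sigma^{-n}\,\E\, e^{1+M^2|u_0|}\le CZ\sigma^{-n}.
\]
Since $\pi(A)\le\nu(A)/Z$, Cauchy--Schwarz gives, for every measurable $A$,
\begin{equation}\label{eq:visit}
\Pr(\tilde\theta_t\in A)\le\norm{E^t\mu_0}\sqrt{\pi(A)}\le C\norm{E^t}\sqrt{\sigma^{-n}\nu(A)} .
\end{equation}
By (\ref{eq:nu}) and a union bound, part (a) follows once we show that $\norm{E^t}\le C$ for $t\le T$.

Let $Q_t,\tau,\delta$ be as in Lemma~\ref{lem:disc}, and put $j_0=\lfloor\tau/h\rfloor\ge\tau/(2h)$. Since $\norm{Q_t}\le1$, the lemma gives
\[
\norm{E^t}\le(1+\delta)^{1+2th/\tau}\le2\exp(CP^2B^3T\sigma^3).
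\]
This settles the second option in (\ref{eq:step}).

\paragraph{A spectral gap.}
The Poincar\'e constant of a measure is the least $C'$ such that $\mathrm{Var}f\le C'\,\E|\nabla f|^2$ for all smooth $f$. We use three facts. For a log-concave law of a vector $X$, it is at most $C\,\E|X|^2$ \cite{bobkov}. For a product measure, it is the maximum over the factors. Reweighting by a function with values in $[z_0,1]$ multiplies it by at most $1/z_0$ (the Holley--Stroock principle). For the last two, see \cite[Ch.~4]{bgl}.

By (\ref{eq:V}), integrating over $\norm u_\infty\le M^{-3}$ shows that $\int e^{-V(u,\psi)}d\nu(u)\in[z_0,1]$, with $z_0=M^{-6n}$. So the marginal of $\psi$ under $\pi$ has Poincar\'e constant $C_\psi\le C/z_0$. The law of $u$ given $\psi$ is log-concave with second moment at most $Cn/z_0$, so its Poincar\'e constant is at most $C_u=Cn/z_0$.

We combine these by the usual two-scale argument. For $\bar f(\psi)=\E_\pi[f|\psi]$, we have $\nabla\bar f=\E[\nabla_\psi f|\psi]-\mathrm{Cov}(f,\nabla_\psi V|\psi)$ almost everywhere. Hence $|\nabla\bar f|^2\le2\E[|\nabla f|^2|\psi]+2B^2\mathrm{Var}(f|\psi)$, and
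\[
\mathrm{Var}_\pi f=\E\,\mathrm{Var}(f|\psi)+\mathrm{Var}\bar f\le\big(C_u+2C_\psi+2B^2C_\psi C_u\big)\,\E_\pi|\nabla f|^2 .
\]
Thus the spectral gap is at least $\lambda=M^{-Cn}$.

\paragraph{A bound for all times.}
Let $\Pi\mu=(\int\mu)\pi$ be the orthogonal projection onto $\pi$. Put $\mathcal E=E^{j_0}$, $Q=Q_{j_0h}$ and $\kappa=\lambda\tau/8$. The gap gives $\norm{Q-\Pi}\le e^{-\lambda\tau/2}\le1-2\kappa$, and the first option in (\ref{eq:step}) gives $\delta\le\kappa$. Since $\Pi\mathcal E=Q\Pi=\Pi$,
\[
\mathcal E^{i+1}-\Pi=(Q-\Pi)(\mathcal E^i-\Pi)+(\mathcal E-Q)\mathcal E^i .
\]
So $a_i=\norm{\mathcal E^i-\Pi}$ satisfies $a_{i+1}\le(1-\kappa)a_i+\delta$, and
\begin{equation}\label{eq:mix}
a_i\le(1-\kappa)^i+\delta/\kappa .
\end{equation}
Therefore $\norm{E^t}\le6$ for all $t$, which proves (a).

\paragraph{Part (b).}
The potential $V$ vanishes on the set that defines $\rho$, so $\pi(A_0)\ge\rho/e$. The assumption gives $\delta/\kappa\le\rho/40$. By (\ref{eq:mix}), $a_i\le\rho/20$ for $i=\lceil\kappa^{-1}\ln(40/\rho)\rceil$. Hence
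\[
\norm{\mathbf 1_{A_0^c}\,\mathcal E^i}\le\sqrt{1-\rho/e}+\rho/20\le1-\rho/10 .
\]
So the chain avoids $A_0$ for $l\,i\,j_0$ steps with probability at most $(1-\rho/10)^l\norm{\mu_0}$. This is at most $0.01$ for $l=\lceil Cn\ln(1/\sigma)/\rho\rceil$, and then $l\,i\,j_0\le\sigma^{-4}$ if $C_0$ is large. By (\ref{eq:nu}) and (\ref{eq:visit}), the chain leaves the interior of $K$ during this time with probability at most $C\sigma^{-4-n/2}e^{-d^2/8}$. If it does not, its first visit to $A_0$ is a PGD iterate with $F\le\ell(0)-1/M$. \qed

\subsection{Proof of Thm.~\ref{thm:fourier}}

In this proof, $\norm\cdot_q$ is the Gaussian $L^q$ norm, and $\OU_tf(y)=\E f(e^{-t}y+\sqrt{1-e^{-2t}}\,\zeta)$ with $\zeta\sim\Nc(0,I_r)$. The operator $\OU_t$ multiplies the Hermite component of degree $j$ by $e^{-tj}$. We use three known results.
\begin{enumerate}
\item[(F1)] Nelson's hypercontractivity \cite[Ch.~5]{bgl}: $\norm{\OU_tf}_q\le\norm f_2$ if $q\ge2$ and $e^{2t}\ge q-1$.
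\item[(F2)] The Gaussian H\"older inequality \cite[Thm.~1]{cdp}: if $Y_1,\dots,Y_L$ are jointly Gaussian, each is a standard Gaussian vector, and their joint covariance is $\preceq qI$, then $\E\prod_a|f_a(Y_a)|\le\prod_a\norm{f_a}_q$.
\item[(F3)] A $k\times L$ matrix with $L\le k$ and independent centered entries in $[-1,1]$ has operator norm at most $C(\sqrt k+s)$ with probability at least $1-2e^{-s^2}$ \cite[Thm.~4.4.5]{ver}.
\end{enumerate}

Set $q=k^{1/10}$, $m=\lceil q\rceil$, $\lambda=1/q$ and $\alpha=k^{-1/2}$. Let $L$ be the largest even integer with $mL\le k$, so that $mL\ge k/2$. For $\Psi:\R^r\to\R$, define
\[
f_\Psi(W)=\E_{x\in\{\pm1\}^k}\big[p_{[k]}(x)\,\Psi(Wx/\sqrt k)\big].
\]
It suffices to prove that
\begin{equation}\label{eq:moment}
\E_Wf_\Phi^L\le k^{-ck}\qquad\text{for all measurable }\Phi:\R^r\to[-1,1].
\end{equation}
Indeed, condition on $\psi'$ and apply Jensen's inequality over $x_{[d]\setminus J}$. Then (\ref{eq:moment}) gives $\E\hat\phi(S)^L\le k^{-ck}$, and Markov's inequality bounds the probability in the theorem by $e^{qL}k^{-ck}\le e^kk^{-ck}$.

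Write $\Phi=\Phi_1+\Phi_2$ with $\Phi_2=(I-\OU_\alpha)^m\Phi$. Then $|\Phi_2|\le2^m$. By the binomial formula, $\Phi_1=2^m\OU_\alpha\Psi_0$ for some $|\Psi_0|\le1$. Since $2^{mL}\le2^k$, it suffices to prove the bound (\ref{eq:moment}) for $\OU_\alpha\Psi_0$ and for $\Phi_2$. Below, $x^1,\dots,x^L$ are independent and uniform in $\{\pm1\}^k$.

\paragraph{The smooth part.}
Let $\Psi=\OU_\alpha\Psi_0$, and fix disjoint sets $J_1,\dots,J_L\subseteq[k]$ of size $m$. Let $W_a$ consist of the columns of $W$ in $J_a$, and let $\bar x^a$ be $x^a$ with the coordinates in $J_a$ set to zero. Define
\[
\Delta_a=\E_{s\in\{\pm1\}^m}\Big[p_{[m]}(s)\,\Psi\big((W\bar x^a+W_as)/\sqrt k\big)\Big].
\]
For every $a$ we have $|f_\Psi|\le\E_{x^a}|\Delta_a|$. Hence $\E_Wf_\Psi^L\le\E_{x^1,\dots,x^L}\E_W\prod_a|\Delta_a|$.

Given the inputs, $\Delta_a$ is a function of the standard Gaussian vector $Y_a=(W_a,\,W\bar x^a/\sqrt{k-m})$. The joint covariance of the $Y_a$ has norm at most $1+\norm{\bar X}^2/(k-m)$, where $\bar X$ has columns $\bar x^a$. By (F3), this exceeds $q$ with probability at most $e^{-cqk}$.

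To bound $\norm{\Delta_a}_q$, condition on $y=W\bar x^a/\sqrt k$, which is independent of $W_a$. By the definition of $\OU_\alpha$, the function $\zeta\mapsto\Psi(y+\sqrt{m/k}\,\zeta)$ equals $\OU_t\Psi_y$ for some $|\Psi_y|\le1$, where
\[
e^{-2t}=\frac{m/k}{m/k+e^{2\alpha}-1}\le\frac m{2\alpha k}.
\]
In $\Delta_a$, this function is evaluated at $\zeta=W_as/\sqrt m$, which is standard Gaussian for each $s$. Its Hermite components of degree below $m$ are polynomials of degree below $m$ in $s$, so they contribute zero. Let $\Psi_y^{\ge m}$ be the sum of the other components of $\Psi_y$. By the triangle inequality and (F1), the conditional $L^q$ norm of $\Delta_a$ is at most
\[
\norm{\OU_t\Psi_y^{\ge m}}_q\le\norm{\OU_{t-\frac12\ln q}\Psi_y^{\ge m}}_2\le(qe^{-2t})^{m/2}\le k^{-3m/20}.
\]
Since $|\Delta_a|\le1$, (F2) now gives $\E f_\Psi^L\le k^{-3mL/20}+e^{-cqk}\le k^{-ck}$.

\paragraph{The rough part.}
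We first show that for bounded $f$,
\begin{equation}\label{eq:rough}
\norm{(I-\OU_\alpha)\OU_tf}_q\le\sqrt{q\alpha/t}\,\norm f_q .
\end{equation}
Gaussian integration by parts and Bessel's inequality give $|\nabla\OU_tf|\le(2t)^{-1/2}(\OU_tf^2)^{1/2}$. Now use the rotation argument of Maurey and Pisier. For independent standard Gaussians $y,\zeta$, let $y_s=y\cos s+\zeta\sin s$. Its derivative $\dot y_s$ is a standard Gaussian independent of $y_s$. With $s_0=\arccos e^{-\alpha}\le\sqrt{2\alpha}$, the left side of (\ref{eq:rough}) is at most
\[
\int_0^{s_0}\norm{\nabla\OU_tf(y_s)\cdot\dot y_s}_q\,ds\le\sqrt{2\alpha}\,\sqrt q\,(2t)^{-1/2}\norm f_q,
\]
as claimed. Applying (\ref{eq:rough}) $m$ times, with time $t/m$, gives $\norm{\OU_t\Phi_2}_q\le(q\alpha m/t)^{m/2}$.

Let $z_a=Wx^a/\sqrt k$, and let $\Gamma_{ab}=x^a\cdot x^b/k$ be the Gram matrix. Then
\[
\E_Wf_{\Phi_2}^L\le\E_{x^1,\dots,x^L}\Big|\E_W\prod_a\Phi_2(z_a)\Big| .
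\]
By (F3) and Lemma~\ref{lem:gram}, except with probability $k^{-ck}$, we have $\Lambda\preceq\Gamma\preceq\frac q2I$ for a diagonal $\Lambda$ with entries in $[0,\lambda]$, at least half of which are at least $\lambda/2$. The exceptional event contributes at most $2^kk^{-ck}$.

Outside that event, we can realize the $z_a$ as $z_a=\sqrt{1-\Lambda_a}\,Y_a+\sqrt{\Lambda_a}\,\zeta_a$. Here the $\zeta_a$ are i.i.d.\ standard Gaussians, independent of the $Y_a$. The $Y_a$ are standard Gaussians with joint covariance $(I-\Lambda)^{-1/2}(\Gamma-\Lambda)(I-\Lambda)^{-1/2}\otimes I_r\preceq qI$. Define $t_a$ by $e^{-2t_a}=1-\Lambda_a$, so that $t_a\ge\Lambda_a/2$. Integrating over the $\zeta_a$ and applying (F2),
\[
\Big|\E_W\prod_a\Phi_2(z_a)\Big|\le\prod_a\norm{\OU_{t_a}\Phi_2}_q\le2^{mL}\Big(\frac{4q\alpha m}{\lambda}\Big)^{mL/4}\le2^k(8k^{-1/5})^{k/8}.
\]
This proves (\ref{eq:moment}) for large $k$. \qed

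\section{Proofs from Sec.~\ref{sec:wide}}

\subsection{Proof of Thm.~\ref{thm:learn}}

Write $\co_j=\cos(\beta w_j)$, $\si_j=\sin(\beta w_j)$ and $f=\prod_j\si_j$. The features in (\ref{eq:net}) are orthogonal. The first has unit norm and correlation $f$ with the target, and the others have correlation zero. Hence
\[
F=(1-f^2)+(v-f)^2+\sum_ju_j^2\co_j^8 .
\]
PGD takes the form $\theta_{t+1}=\theta_t-h\nabla U(\theta_t)+\xi_t$ with $U=|\theta|^2/2+\beta F$. With $a=2\beta/(2\beta+1)$,
\begin{equation}\label{eq:U}
U=\tfrac12|w|^2+\sum_ju_j^2\big(\tfrac12+\beta\co_j^8\big)+\tfrac{2\beta+1}2(v-af)^2-\beta af^2+\beta .
\end{equation}
Take $h=d^{-C_2}$ for a large constant $C_2$, and $T=\lceil h^{-5/4}\rceil$. Then the second option in (\ref{eq:step}) holds. Below, $\poly$ denotes a polynomial in $d$ that does not depend on $h$ or $t$.

\paragraph{Moments.}
Each step multiplies $u_j$ by a number in $[0,1-h]$ and adds independent noise. By induction and the binomial formula, its even moments are at most those of $\Nc(0,2)$. The update of $v$ is $v\leftarrow(1-h-2\eta)v+2\eta f+\xi$. So $v$ is the sum of a centered Gaussian of variance at most $2$ and a term bounded by $1$. Next, $|\nabla_wF|\le\poly\cdot(1+v^2+\sum_ju_j^2)$. Unrolling $w\leftarrow(1-h)w-h\beta\nabla_wF+\xi$ and applying Minkowski's inequality, we find that every fixed moment of $|\theta_t|$ is at most $\poly$. The derivatives of $U$ up to order three are bounded by $\poly\cdot(1+|\theta|^2)$. So every fixed moment of $|\theta_{t+1}-\theta_t|/\sqrt h$ is also at most $\poly$.

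\paragraph{Approximate integration by parts.}
This step is a discrete form of the entropy dissipation argument of \cite{bcesz}. Let $\mu_t$ be the density of $\theta_t$, and let $p(\theta,\cdot)$ be the density of $\Nc(\theta-h\nabla U(\theta),2hI)$. Define
\[
\mathcal F_t=\E[U(\theta_t)+\ln\mu_t(\theta_t)],\qquad
\Sigma_t=\E\ln\frac{\mu_t(\theta_t)\,p(\theta_t,\theta_{t+1})}{\mu_{t+1}(\theta_{t+1})\,p(\theta_{t+1},\theta_t)} .
\]
Here $\Sigma_t\ge0$ is the expected KL divergence of the law of $\theta_t$ given $\theta_{t+1}$ from $p(\theta_{t+1},\cdot)$. We have
\[
\ln\frac{p(\theta,\theta')}{p(\theta',\theta)}=-\tfrac12(\theta'-\theta)\cdot\big(\nabla U(\theta)+\nabla U(\theta')\big)+\tfrac h4\big(|\nabla U(\theta')|^2-|\nabla U(\theta)|^2\big).
\]
By the trapezoid rule and the moment bounds, $|\Sigma_t-\mathcal F_t+\mathcal F_{t+1}|\le\poly\cdot h^{3/2}$. For large $C_2$, these errors sum to at most $1$ over $t<T$. For large $d$, direct calculation gives $\mathcal F_0\le C\beta$. Comparing $\mu_t$ with $\Nc(0,2I)$ in KL divergence, and using $F\ge0$, gives $\mathcal F_t\ge\frac14\E|\theta_t|^2-\frac P2\ln(4\pi)$. Therefore
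\begin{equation}\label{eq:diss}
\sum_{t<T}\Sigma_t\le C\beta,\qquad\max_{t\le T}\E|\theta_t|^2\le C\beta .
\end{equation}

Let $r_t=\theta_t-\theta_{t+1}+h\nabla U(\theta_{t+1})=h\nabla U(\theta_t)+h\nabla U(\theta_{t+1})-\xi_t$. A law whose mean is at distance $s$ from that of a Gaussian with covariance $2hI$ has KL divergence at least $s^2/(4h)$ from it. So $\E\,|\E[r_t|\theta_{t+1}]|^2\le4h\Sigma_t$.

Let $X$ be a smooth vector field that, together with its first derivatives, is bounded by $\poly\cdot(1+|\theta|)$. Put $\mathcal SX=\nabla\cdot X-X\cdot\nabla U$. Gaussian integration by parts in $\xi_t$ gives
\[
\big|\E[X(\theta_{t+1})\cdot r_t]+2h\,\E\,\mathcal SX(\theta_{t+1})\big|\le\poly\cdot h^{3/2}.
\]
Let $\bar\E$ also average over $t\in\{1,\dots,T\}$. By Cauchy--Schwarz and (\ref{eq:diss}), for large $C_2$,
\begin{equation}\label{eq:stein}
|\bar\E\,\mathcal SX|\le\poly\cdot\big((Th)^{-1/2}+h^{1/2}\big)\le1/\beta .
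\end{equation}

\paragraph{Three vector fields.}
We write vector fields as derivations, and apply (\ref{eq:stein}) using (\ref{eq:U}).

For $X=u_j\partial_{u_j}$, we have $\mathcal SX=1-u_j^2-2\beta u_j^2\co_j^8$. So $\bar\E u_j^2\le2$ and $\bar\E u_j^2\co_j^8\le1/\beta$. By H\"older's inequality, $\bar\E u_j^2\co_j^2\le2\beta^{-1/4}$.

For $X=(v-af)\partial_v$, we have $\mathcal SX=1-(2\beta+1)(v-af)^2$. So $\bar\E(v-af)^2\le1/\beta$, and $\bar\E(v-f)^2\le3/\beta$.

Finally, let
\[
X=\beta^{-1}\si_j\co_j^3\,\partial_{w_j}+4u_j\si_j^2\co_j^2\,\partial_{u_j}+af\co_j^4\,\partial_v .
\]
Its divergence is $\co_j^4-3\si_j^2\co_j^2+4\si_j^2\co_j^2=\co_j^2$. Moreover, $Xf=f\co_j^4$, $X(v-af)=0$ and $X(u_j\co_j^4)=0$. Hence
\[
\mathcal SX=\co_j^2-\beta^{-1}w_j\si_j\co_j^3-4u_j^2\si_j^2\co_j^2+2\beta af^2\co_j^4\ \ge\ \co_j^2-|w_j|/\beta-4u_j^2\co_j^2 .
\]
With (\ref{eq:diss}) and (\ref{eq:stein}), this gives $\bar\E\co_j^2\le C\beta^{-1/4}$. Since $1-f^2\le\sum_j\co_j^2$, we conclude that $\bar\E F\le Cd\beta^{-1/4}=C/d$. \qed

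\section{Technical Lemmas}

For the first lemma, let $U:\R^P\to\R$ be $B$-Lipschitz, let $\pi\propto e^{-U}$ be a probability density, and put $\norm\mu^2=\int\mu^2/\pi$. Let $\mathcal L\preceq0$ be the self-adjoint operator on $L^2(\pi)$ associated with the form $\int|\nabla f|^2\pi$. Then $Q_t\mu=\pi\,e^{t\mathcal L}(\mu/\pi)$ is the Langevin semigroup on densities, and it consists of self-adjoint contractions. Suppose that $|b(\theta,z)|\le B$, and that $\bar b:=\E_zb=-\nabla U$ almost everywhere. Let $E$ be the operator on densities induced by the step $\theta\mapsto\theta+hb(\theta,z)+\Nc(0,2hI)$.

\begin{lemma}\label{lem:disc}
There are universal $c_3,C_3>0$ such that the following holds for $\tau=c_3/(PB^2)$ and $\delta=C_3PB\sqrt h$. If $\delta\le1$, then $h\le\tau$, and $\norm{E^j-Q_{jh}}\le\delta$ for all integers $0\le j\le\tau/h$.
\end{lemma}

\begin{proof}
We expand both operators around the heat semigroup, as Bencheikh and Jourdain \cite{bj} do in total variation. Let $G_r$ be the density of $\Nc(0,2rI)$. Put $H_r\mu=G_r*\mu$ and $D_r\mu=\nabla\cdot H_r(\bar b\mu)$.

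Translation by $y$ has norm at most $e^{B|y|/2}$. So an operator whose kernel is dominated by a convolution kernel $R$ has norm at most $\int R(y)e^{B|y|/2}dy$. For $r\le1/(PB^2)$ and $y=\sqrt{2r}\,\zeta$, we have $B|y|\le\sqrt{2/P}\,|\zeta|$. So the weight $e^{B|y|}$ changes the Gaussian moment bounds below only by a constant factor. Differentiating $G_r$ gives $\norm{D_r}\le CB\sqrt{P/r}$ and $\norm{\partial_rD_r}\le CB(P/r)^{3/2}$. Hence, for $r\le r'\le\min\{r+h,\tau\}$,
\[
\norm{D_{r'}-D_r}\le CB\sqrt{P/r}\,\min\{1,Ph/r\}.
\]
For $h\le r\le\tau$, the operator $H_{r-h}E$ has kernel $\E_zG_r(\theta'-\theta-hb(\theta,z))$. If $|v|\le hB$, then
\[
\norm{\nabla^2G_r(y-v)}_{\rm op}\le\frac Cr\Big(1+\frac{|y|^2}r\Big)G_r(y)\,e^{B|y|/2}.
\]
So Taylor's formula gives $H_{r-h}E=H_r-hD_r+R_r$, with $\norm{R_r}\le Ch^2B^2P/r$. In particular, $E$ is bounded.

Let $t=jh\le\tau$ and $\underline s=h\lfloor s/h\rfloor$. Telescoping gives
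\[
E^j=H_t-\int_0^tD_{t-\underline s}E^{\underline s/h}ds+\sum_{i<j}R_{t-ih}E^i.
\]
The density $Q_s\mu$ is a weak solution of $\partial_s\mu=\Delta\mu-\nabla\cdot(\bar b\mu)$. Testing it against $H_{t-s}\varphi$, for smooth compactly supported $\varphi$, gives $Q_t=H_t-\int_0^tD_{t-s}Q_s\,ds$. Subtracting,
\begin{align*}
E^j-Q_t={}&-\int_0^tD_{t-\underline s}\big(E^{\underline s/h}-Q_{\underline s}\big)ds+\int_0^t\big(D_{t-s}-D_{t-\underline s}\big)Q_s\,ds\\
&+\int_0^tD_{t-\underline s}\big(Q_s-Q_{\underline s}\big)ds+\sum_{i<j}R_{t-ih}E^i .
\end{align*}
Let $e_*=\max_{ih\le\tau}\norm{E^i-Q_{ih}}$. We bound the four terms in order.
\begin{itemize}
\item The first has norm at most $CB\sqrt{P\tau}\,e_*\le e_*/3$, if $c_3$ is small.
\item The second has norm at most $CB\int_0^\infty\sqrt{P/r}\min\{1,Ph/r\}\,dr\le CBP\sqrt h$.
\item By the spectral theorem, $\norm{Q_s-Q_{\underline s}}\le\min\{1,h/\underline s\}\le\sqrt{2h/s}$. So the third has norm at most $CB\sqrt{Ph}\int_0^t(s(t-s))^{-1/2}ds\le CB\sqrt{Ph}$.
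\item Since $\sum_{i=1}^j1/i\le2\sqrt{\tau/h}$, the fourth has norm at most $CB\sqrt{Ph}\,(1+e_*)$.
\end{itemize}
For large $C_3$, these bounds give $e_*\le\frac23e_*+\frac13\delta$. Also, $\delta\le1$ then implies $h\le\tau$.
\end{proof}

\begin{lemma}\label{lem:gram}
Let $L,\lambda,\Gamma$ be as in the proof of Thm.~\ref{thm:fourier}, with $k\ge C$. With probability at least $1-k^{-ck}$, there is a diagonal $\Lambda\preceq\Gamma$ with entries in $[0,\lambda]$, at least half of which are at least $\lambda/2$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the convex set of diagonal matrices with entries in $[0,\lambda]$ and trace at least $3\lambda L/4$. Each of them has at least $L/2$ entries that are at least $\lambda/2$. Suppose that no $\Lambda\in\mathcal C$ satisfies $\Lambda\preceq\Gamma$. By the minimax theorem, there is $Y\succeq0$ with $\langle\Gamma,Y\rangle<\langle\Lambda,Y\rangle$ for all $\Lambda\in\mathcal C$.

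Let $\Lambda$ equal $\lambda$ on the $\lceil3L/4\rceil$ smallest diagonal entries of $Y$, and $0$ elsewhere. The largest of these entries is positive, since $\langle\Gamma,Y\rangle\ge0$. Rescale $Y$ to make it equal to $1$. Then $\langle\Gamma,Y\rangle\le\lambda L$, and $Y_{aa}\ge1$ for at least $L/4$ indices.

Draw $v\sim\Nc(0,Y)$. Each of those indices has $|v_a|\ge1$ with probability at least $0.3$, so with probability at least $1/8$ a fifth of them do. Also, $v^\top\Gamma v\le10\lambda L$ with probability at least $0.9$. Fix a vector $v$ with both properties. The points $X_j=(x^1_j,\dots,x^L_j)$, for $j\le k$, are i.i.d.\ uniform in $\{\pm1\}^L$, and $v^\top\Gamma v=\frac1k\sum_j(X_j\cdot v)^2$. So at least half of them lie in the slab
\[
\{X:\ |X\cdot v|\le\sqrt{20\lambda L}\}.
\]
By the Littlewood--Offord--Erd\H{o}s inequality \cite{erdos}, a random signed sum with $s$ coefficients of magnitude at least $1$ falls in any given unit interval with probability at most $s^{-1/2}$. Here $s\ge L/20$, so the slab has uniform measure at most $\omega=C\sqrt\lambda$.

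It remains to bound the probability that some slab of measure at most $\omega$ contains half of $X_1,\dots,X_k$. We use the ghost sample argument of Vapnik and Chervonenkis. Extend the sample to $k^2$ i.i.d.\ points. If such a slab exists, then by Markov's inequality, with conditional probability at least $1/2$ it contains at most $3\omega k^2$ of all the points. Now condition on the points up to a random permutation. A slab is an intersection of two halfspaces, so by Sauer's lemma slabs cut out at most $(k^2+1)^{2L+2}$ subsets. A fixed subset of at most $3\omega k^2$ points contains half of the first $k$ with probability at most $2^k(3\omega)^{k/2}$. The probability in question is therefore at most
\[
2\,(k^2+1)^{2L+2}\,2^k(3\omega)^{k/2}\le k^{-ck},
\]
because $L\le k^{9/10}$ and $\omega=Ck^{-1/20}$.
\end{proof}

\end{document}
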